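\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\poinc}{C_{\mathrm P}}
\newcommand{\Sob}{\mathcal H}
\DeclareMathOperator{\arcosh}{arcosh}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf The spectrum of a truncated distribution --\\ sharp Poincar\'e inequalities on intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-based sensitivity analysis needs the Poincar\'e constants of distributions truncated to an interval. Roustant, Barthe and Iooss compute them from a spectral theorem: for a regular density, the Neumann eigenvalues $\lambda_1<\lambda_2<\cdots$ are simple and tend to infinity, and the constant is $1/\lambda_1$. We prove a quantitative form of this theorem, together with its converse.

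Let $\mu$ have an almost everywhere positive density and a spectral gap $\lambda_0>0$, and truncate it between its quantiles of orders $0<p<q<1$. Then the eigenvalues of the truncated distribution satisfy
\[
\sum_{k\ge0}\ \prod_{j\ne k}\frac{\lambda_j}{|\lambda_j-\lambda_k|}\ <\ \kappa:=\sqrt{\frac{q(1-p)}{p(1-q)}} .
\]
There is no other constraint on finitely many eigenvalues. For densities that are smooth enough, this inequality and the classical asymptotics characterize the whole spectrum. We deduce the optimal lower bounds for every $\lambda_k$ and for $\lambda_2-\lambda_1$. In particular, truncation multiplies the Poincar\'e constant by less than $(\kappa-1)/(\kappa+1)$, and this factor is the best possible. As an application, we give a guaranteed root search for the truncated normal distribution.
\end{abstract}

\noindent{\small{\bf Keywords:} Poincar\'e inequality, Spectral gap, Truncated distribution, Inverse spectral problem, Lagrange interpolation, Chebyshev polynomials, Sensitivity analysis.}

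\tableofcontents

\section{Introduction}

\subsection{Motivation}

Consider a numerical model $f(X_1,\dots,X_d)$ with independent inputs. The total Sobol index $S_i^T$ is the share of the variance of $f$ in which $X_i$ is involved. It is costly to estimate, but by \cite{Lamboni} it obeys
\begin{equation}\label{eq:sobol}
S_i^T\le \poinc(\mu_i)\,\frac{\mathbb E[(\partial_if)^2]}{\var f},
\end{equation}
where $\poinc(\mu_i)$ is the Poincar\'e constant of the law of $X_i$. In practice this law is often a standard distribution $\mu$ whose tails have been cut off. One is thus led to study the restriction $\mu_{|I}$ of $\mu$ to an interval $I=(a,b)$.

The basic tool is the spectral theorem of Roustant, Barthe and Iooss \cite[Theorem~2]{RBI}. Suppose that the density is $e^{-V}$, with $V$ continuous and piecewise $C^1$ on $[a,b]$. Then the non-zero eigenvalues of
\[
u''-V'u'=-\lambda u,\qquad u'(a)=u'(b)=0
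\]
are simple and form a sequence $\lambda_1<\lambda_2<\cdots$ tending to infinity. Moreover $\poinc(\mu_{|I})=1/\lambda_1$, and the extremal function is strictly monotonic. The same authors show that $\poinc(\mu_{|I})\le\poinc(\mu)$, and they gain a factor $\mu(I)^2$ for balanced truncations of unimodal densities \cite[Lemmas~4 and~6]{RBI}.

The regularity assumption has since been relaxed. By Sturm--Liouville theory \cite{Zettl}, it is enough that the reciprocal of the density be integrable. This condition is used in \cite{RLHS}, and a Hilbert--Schmidt condition is given by Germain and Swan \cite{GS}. Strict monotonicity of the principal eigenvalue with respect to the interval is proved in great generality by Gesztesy and Nichols \cite{GN}. These statements are qualitative. Quantitative ones use more information on the density: Krein's bounds \cite{Krein52,Krein55} involve the integral of its reciprocal, and the variational formulas of Bonnefont and Joulin \cite{BJ} involve its derivatives.

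We ask what can be said about $(\lambda_k)$ when one only knows $\poinc(\mu)$ and the masses of the two discarded tails. How much does the Poincar\'e constant drop? How fast must the eigenvalues grow, and how close to each other can they be? The last question matters for computations. The ratio $\lambda_1/\lambda_2$ governs the iterations of \cite{GS}, and in \cite[Section~4.3]{RBI} the exact formula for the truncated normal distribution is set aside for lack of a guaranteed way to isolate its first root.

\subsection{Aim and plan}

We show that a single inequality, the one displayed in the abstract, answers these questions. It holds without any regularity or shape assumption (Theorem~\ref{thm:main}). It is also sufficient (Theorem~\ref{thm:converse}), already within the class of densities considered in \cite{RBI}. Extremal problems over all distributions therefore become problems of polynomial interpolation. Solving them gives
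\[
\lambda_k>\lambda_0\coth^2\Big(\frac{\arcosh\kappa}{2k}\Big),\qquad
(\lambda_1-\lambda_0)\Big(1-\frac{\lambda_1}{\lambda_2}\Big)>\frac{2\lambda_0}{\kappa-1},
\]
where $\lambda_0=1/\poinc(\mu)$. We also prove that $\sum_{k\ge1}\lambda_0/\lambda_k<\frac12\log\kappa$. These bounds are optimal for all values of $k$, $p$ and $q$. To our knowledge, the characterization and these three bounds are new.

The closest earlier result is Krein's determination of the lightest string with a prescribed spectrum, which is the symmetric one \cite{Krein52}. We borrow from it the idea of eliminating the boundary values of the eigenfunctions by the arithmetic-geometric mean inequality. Remark~\ref{rem:krein} compares the two statements. The number $\arcosh\kappa$ also appears in the bound of Friedman and Tillich on the distance between two sets \cite{FT}, and interpolation sums like ours are used to bound the diameter of a graph in \cite{FGY}. Our converse relies on the inverse spectral theory of P\"oschel and Trubowitz \cite{PT}.

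Section~\ref{sec:background} collects classical tools. Section~\ref{sec:main} proves the two theorems, Section~\ref{sec:constants} derives the optimal constants, and Section~\ref{sec:appli} contains the applications. Three technical proofs are given in the Appendix.

\section{Background on Poincar\'e inequalities}\label{sec:background}

\subsection{Definitions}

Let $\Omega\subset\R$ be an open interval, bounded or not. Let $\mu(dx)=\rho(x)dx$ be a probability measure on $\Omega$ with $\rho>0$ almost everywhere, and let $F$ be its distribution function. The Poincar\'e constant $\poinc(\mu)$ is the least $C$ such that
\[
\var_\mu(f)\le C\int_\Omega (f')^2d\mu
\]
for every locally absolutely continuous $f$. We call $\mu$ \emph{regular} if it satisfies the hypotheses of \cite[Theorem~2]{RBI}, that is, if $\Omega$ is bounded and $\log\rho$ is continuous and piecewise $C^1$ on $\overline\Omega$.

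For $I=(a,b)$ with $[a,b]\subset\Omega$, we set
\[
p=F(a),\qquad q=F(b),\qquad m=q-p,\qquad \kappa=\sqrt{\frac{q(1-p)}{p(1-q)}}>1,
\]
and we write $\nu=\mu_{|I}=\mathbf 1_I\,\rho\,dx/m$. When the two tails have equal mass, $\kappa=(1+m)/(1-m)$. The scalar product of $L^2(\nu)$ is denoted by $\langle\cdot,\cdot\rangle$. The trivial eigenvalue of $\nu$ gets no index. The symbol $\lambda_0$ is kept for the spectral gap $1/\poinc(\mu)$ of the \emph{untruncated} measure.

\begin{defi}
For a finite or infinite sequence $0<\lambda_0<\lambda_1<\cdots$, let
\[
\omega_k=\prod_{j\ge0,\ j\neq k}\frac{\lambda_j}{|\lambda_j-\lambda_k|},\qquad
\Lambda(\lambda_0,\lambda_1,\dots)=\sum_{k\ge0}\omega_k .
\]
\end{defi}

The factors with $j>k$ exceed $1$. Hence $\Lambda$ is well defined in $(0,+\infty]$, and it can only increase when terms are appended to the sequence. For a finite sequence $\lambda_0,\dots,\lambda_n$, Lagrange's formula reads
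\begin{equation}\label{eq:lagrange}
P(0)=\sum_{k=0}^n(-1)^k\omega_kP(\lambda_k)\qquad(\deg P\le n).
\end{equation}
Thus $\Lambda$ is the value at $0$ of the Lebesgue function of the nodes $\lambda_k$.

\subsection{A dual inequality}

The Poincar\'e inequality of $\mu$ will be used only through the next lemma. It is a form of the known duality between Neumann and Dirichlet problems, see e.g.\ \cite{BCD,Chen}.

\begin{lem}\label{lem:dual}
Assume that $\lambda_0=1/\poinc(\mu)>0$. For every $H\in H^1_0(0,1)$,
\[
\lambda_0\int_\Omega\frac{H(F(x))^2}{\rho(x)}\,dx\le\int_0^1H'(s)^2ds .
\]
In particular,
\begin{equation}\label{eq:resistance}
\lambda_0\int_I\frac{dx}{\rho}\le\frac1p+\frac1{1-q}.
\end{equation}
\end{lem}

\begin{proof}
Put $h=H\circ F$ and $g=H'\circ F$. Since $F$ maps $\mu$ to the uniform law, $g$ is centered, $\int g^2d\mu=\int_0^1H'^2$, and $h(x)=\int_{t<x}g(t)\,d\mu(t)$. Let $\varphi$ be bounded with compact support in $\Omega$, and let $f$ be a primitive of $\varphi$. Fubini's theorem gives $\int\varphi h\,dx=-\int fg\,d\mu$. Therefore
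\[
\Big(\int\varphi h\,dx\Big)^2\le\var_\mu(f)\int g^2d\mu\le\frac1{\lambda_0}\int\varphi^2\rho\,dx\int_0^1H'^2 .
\]
Take $\varphi=h/\rho$ on $K_n\cap\{\rho\ge1/n\}$ and $\varphi=0$ elsewhere, where the compact sets $K_n$ increase to $\Omega$, and let $n\to\infty$. For \eqref{eq:resistance}, choose $H=1$ on $[p,q]$ and $H$ affine on $[0,p]$ and on $[q,1]$.
\end{proof}

\subsection{Spectral interpretation}

In this subsection we only assume that $\rho$ and $1/\rho$ are integrable on the bounded interval $I$, with $m=\int_I\rho$. Let $\Sob$ be the space of absolutely continuous functions $f$ on $[a,b]$ with $f'\in L^2(\nu)$, with squared norm $\langle f,f\rangle+\langle f',f'\rangle$. The Neumann problem is to find $u\in\Sob\setminus\{0\}$ such that
\begin{equation}\label{eq:weak}
\langle u',g'\rangle=\lambda\langle u,g\rangle\qquad\text{for all }g\in\Sob .
\end{equation}
For $z\in\mathbb C$, we write the equation $(\rho u')'=-z\rho u$ as the system
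\begin{equation}\tag{$S_z$}
h'=\rho\,u,\qquad u'=-z\,h/\rho .
\end{equation}
Its coefficients are integrable. So it has a unique absolutely continuous solution on $[a,b]$ for given Cauchy data, and this solution is entire in $z$. Its component $u$ belongs to $\Sob$, because $h$ is bounded.

The next lemma is \cite[Theorem~2]{RBI} under the weaker hypothesis of \cite{Zettl}. A proof is included in the Appendix.

\begin{lem}\label{lem:spectral}
The eigenvalues of \eqref{eq:weak} are $0$ and a sequence $0<\lambda_1<\lambda_2<\cdots$ tending to infinity, and all are simple. The normalized eigenfunctions $1,u_1,u_2,\dots$ form an orthonormal basis of $L^2(\nu)$ and an orthogonal basis of $\Sob$, which embeds continuously in $C[a,b]$.

The system $(S_z)$ has a non-zero solution with $h(a)=h(b)=0$ if and only if $z=\lambda_k$ for some $k\ge1$, and then $u$ is a multiple of $u_k$. Finally, $\poinc(\nu)=1/\lambda_1$, and the extremal function $u_1$ is strictly monotonic.
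\end{lem}

By Bessel's inequality in $\Sob$, we have $\sum_ku_k(x)^2/(1+\lambda_k)<\infty$ for each $x\in[a,b]$. Hence
\[
G_z(x,y)=\sum_{k\ge1}\frac{z}{\lambda_k-z}\,u_k(x)u_k(y)
\]
is meromorphic in $z$, with at most simple poles at the $\lambda_k$. Let $(h_z,u_z)$ be the solution of $(S_z)$ with $h_z(a)=0$ and $u_z(a)=1$, and put $D(z)=h_z(b)/m$. The following identities belong to the classical theory of strings \cite{KK}.

\begin{lem}\label{lem:green}
Let $z\notin\{\lambda_1,\lambda_2,\dots\}$. Every solution of $(S_z)$ satisfies
\begin{equation}\label{eq:green}
m\,u(x)=h(b)\big(1-G_z(b,x)\big)-h(a)\big(1-G_z(a,x)\big),\qquad x\in[a,b].
\end{equation}
Moreover,
\begin{equation}\label{eq:product}
1-G_z(a,b)=\frac1{D(z)}=\prod_{j\ge1}\frac{\lambda_j}{\lambda_j-z},
\end{equation}
and for every $k\ge1$,
\begin{equation}\label{eq:ends}
u_k(a)u_k(b)=(-1)^kr_k,\qquad\text{where } r_k=\prod_{j\ge1,\ j\ne k}\frac{\lambda_j}{|\lambda_j-\lambda_k|}.
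\end{equation}
\end{lem}

\begin{proof}
We have $m\langle u,1\rangle=h(b)-h(a)$. For $k\geq1$, an integration by parts gives
\[
m\lambda_k\langle u,u_k\rangle=\int_Iu'u_k'\rho=-z\int_Ihu_k'=mz\langle u,u_k\rangle-z\,[hu_k]_a^b .
\]
This determines the expansion of $u$ in eigenfunctions. The expansion converges in $\Sob$, hence uniformly, and it is \eqref{eq:green}.

Applied to $(h_z,u_z)$ at $x=a$, formula \eqref{eq:green} gives $D(z)(1-G_z(a,b))=1$. By Lemma~\ref{lem:spectral}, the zeros of the entire function $D$ are the $\lambda_k$. They are simple, since the poles of $G_z$ are at most simple. Gronwall's lemma, applied to $|z|^{1/2}|h_z|+|u_z|$, bounds this quantity by $\exp\big(|z|^{1/2}\int_I(\rho+1/\rho)\big)$. So $D$ has order at most $1/2$. As $D(0)=1$, Hadamard's factorization theorem gives $D(z)=\prod_j(1-z/\lambda_j)$, which proves \eqref{eq:product}. Multiplying \eqref{eq:product} by $1-z/\lambda_k$ and letting $z\to\lambda_k$ yields \eqref{eq:ends}.
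\end{proof}

With this notation, for $0<z<\lambda_1$,
\begin{equation}\label{eq:Lambda}
\Lambda(z,\lambda_1,\lambda_2,\dots)=\frac1{D(z)}+\sum_{k\ge1}\frac{z\,r_k}{\lambda_k-z}.
\end{equation}

\subsection{Inverse spectral theory}

Suppose that $y=\rho^{-1/2}$ is positive on $[a,b]$ and belongs to the Sobolev space $H^2(I)$. Put $Q=y''/y\in L^2(I)$. The substitution
\begin{equation}\label{eq:liouville}
h=v/y,\qquad u=yv'-y'v
\end{equation}
turns $(S_z)$ into $-v''+Qv=zv$. So $(\lambda_k)_{k\ge1}$ is the Dirichlet spectrum of the potential $Q$. Such spectra are described by the following theorem, stated in \cite{PT} for $\ell=1$. The general case follows by scaling.

\begin{thmA}[{\cite[Chapters 2 and 6]{PT}}]
Let $\ell>0$. A strictly increasing real sequence $(\lambda_k)_{k\ge1}$ is the Dirichlet spectrum of $-d^2/dx^2+Q$ for some real $Q\in L^2(0,\ell)$ if and only if
\begin{equation}\label{eq:asympt}
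\sum_{k\ge1}\Big(\lambda_k-\frac{\pi^2k^2}{\ell^2}-c\Big)^2<\infty\qquad\text{for some }c\in\R .
\end{equation}
In that case $Q$ can be chosen so that $Q(\ell-x)=Q(x)$.
\end{thmA}

\section{The spectrum on an interval}\label{sec:main}

\subsection{A general inequality}

\begin{thm}\label{thm:main}
Let $\mu$ have an almost everywhere positive density on $\Omega$, and assume that $\lambda_0=1/\poinc(\mu)>0$. Let $I=(a,b)$ with $[a,b]\subset\Omega$. Then all the conclusions of Lemma~\ref{lem:spectral} hold for $\mu_{|I}$. Its non-zero eigenvalues satisfy $\lambda_0<\lambda_1<\lambda_2<\cdots$ and
\begin{equation}\label{eq:main}
\Lambda(\lambda_0,\lambda_1,\lambda_2,\dots)=\sum_{k\ge0}\ \prod_{j\ge0,\ j\ne k}\frac{\lambda_j}{|\lambda_j-\lambda_k|}\ <\ \kappa .
\end{equation}
\end{thm}

Every measure covered by \cite[Theorem~2]{RBI} is of the form $\mu_{|I}$, for any prescribed $p$ and $q$. Indeed, one can multiply its density by $q-p$ and prolong it by a constant on each side.

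\begin{proof}
By \eqref{eq:resistance}, $1/\rho$ is integrable on $I$, so Lemmas~\ref{lem:spectral} and~\ref{lem:green} apply. Fix $z$ such that $0<z\le\lambda_0$ and $z<\lambda_1$. Since $z$ is not one of the $\lambda_k$, $k\geq 1$, the system $(S_z)$ has a unique solution $(h,u)$ with
\[
h(a)=\alpha:=\sqrt{\frac pq},\qquad h(b)=\beta:=\sqrt{\frac{1-q}{1-p}} .
\]
Note that $\alpha\beta=1/\kappa$. Define $H\in H^1_0(0,1)$ by $H(s)=\alpha+\int_p^su\circ F^{-1}$ on $[p,q]$, with $H$ affine on $[0,p]$ and on $[q,1]$. Then $H\circ F=h$ on $I$, and $H\circ F>0$ on $\Omega\setminus I$. Lemma~\ref{lem:dual} gives
\[
z\int_I\frac{h^2}\rho<\lambda_0\int_\Omega\frac{(H\circ F)^2}{\rho}\le\frac{\alpha^2}p+\frac{\beta^2}{1-q}+\int_Iu^2\rho .
\]
Since $(hu)'=\rho u^2-zh^2/\rho$, this means that
\[
0<\frac{\alpha^2}p+\frac{\beta^2}{1-q}+\beta u(b)-\alpha u(a).
\]
Multiply by $m$, and express $u(a)$ and $u(b)$ by \eqref{eq:green} and \eqref{eq:product}. We obtain
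\[
\frac{2\alpha\beta}{D(z)}+\alpha^2G_z(a,a)+\beta^2G_z(b,b)
<\alpha^2\Big(1+\frac mp\Big)+\beta^2\Big(1+\frac m{1-q}\Big)=2 .
\]
By \eqref{eq:ends}, we have $\alpha^2u_k(a)^2+\beta^2u_k(b)^2\ge2\alpha\beta\,r_k$ for every $k\geq1$. The coefficients $z/(\lambda_k-z)$ are positive. Hence, by \eqref{eq:Lambda}, the left-hand side is at least $2\alpha\beta\,\Lambda(z,\lambda_1,\lambda_2,\dots)$. We have proved that
\[
\Lambda(z,\lambda_1,\lambda_2,\dots)<\kappa .
\]
If $\lambda_1\le\lambda_0$, we could let $z\uparrow\lambda_1$ here, and $1/D(z)$ would tend to $+\infty$. So $\lambda_0<\lambda_1$, and we may take $z=\lambda_0$.
\end{proof}

As an example, let $\mu$ be uniform on $(0,1)$ and let $I$ be the centered interval of length $m$. Then $\lambda_0=\pi^2$, $\lambda_k=\pi^2k^2/m^2$ and $r_k=2$. Formula \eqref{eq:Lambda} gives $\Lambda=1+\pi m\tan(\pi m/2)$, and $\Lambda/\kappa\to1$ as $m\to1$.

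\begin{rem}\label{rem:krein}
By \eqref{eq:product} and \eqref{eq:ends}, $\sum_{k\ge0}(-1)^k\omega_k=1$. So \eqref{eq:main} is equivalent to
\[
\sum_{k\text{ odd}}\frac{\lambda_0\,r_k}{\lambda_k-\lambda_0}<\frac{\kappa-1}2 .
\]
In our notation, Krein's bound on the mass of a string \cite{Krein52} is $4\sum_{k\text{ odd}}r_k/\lambda_k\le m\int_I1/\rho$. For equal tails, it combines with \eqref{eq:resistance} to give the non-strict version of this inequality with denominators $\lambda_k$ in place of $\lambda_k-\lambda_0$. That weaker condition does not even imply $\lambda_1\ge\lambda_0$, whereas \eqref{eq:main} turns out to be sufficient.
\end{rem}

\begin{rem}
Both tails must be cut: the restriction of the exponential distribution to $(a,+\infty)$ is a translate of it. On the other hand, Theorem~\ref{thm:main} extends to weighted energies $\int w(f')^2d\mu$, with $w>0$ a.e.\ and $w\rho$ locally integrable. It suffices to use this energy and to replace $1/\rho$ by $1/(w\rho)$ in the proofs.
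\end{rem}

\subsection{The converse}

Fix $0<p<q<1$. We say that a finite or infinite sequence $0<\lambda_0<\lambda_1<\cdots$ is \emph{realized} by $\mu$ if $\poinc(\mu)=1/\lambda_0$ and if, for $I=(F^{-1}(p),F^{-1}(q))$, each $\lambda_k$ with $k\ge1$ is the $k$-th non-zero eigenvalue of $\mu_{|I}$.

\begin{thm}\label{thm:converse}
Let $0<p<q<1$.
\begin{itemize}
\item[(i)] Let $\ell>0$. An infinite sequence $0<\lambda_0<\lambda_1<\cdots$ is realized by a regular measure for which $I$ has length $\ell$ and $\log\rho\in H^2(I)$ if and only if it satisfies \eqref{eq:asympt} and \eqref{eq:main}.
\item[(ii)] Let $n\ge1$. A finite sequence $0<\lambda_0<\dots<\lambda_n$ is realized by some measure if and only if $\Lambda(\lambda_0,\dots,\lambda_n)<\kappa$. The measure can then be chosen regular.
\end{itemize}
\end{thm}

We first build the density on $I$ so that the arithmetic-geometric mean inequalities of the previous proof are all equalities. We then attach two tails by the next lemma, proved in the Appendix.

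\begin{lem}\label{lem:tails}
Let $\rho$ be positive and $C^1$ on $[a,b]$, with $\int_a^b\rho=q-p$. Let $z>0$, and let $(h,u)$ be a real solution of $(S_z)$ such that $h>0$ on $[a,b]$ and
\[
p\,u(a)<h(a),\qquad -(1-q)\,u(b)<h(b).
\]
Then $\rho$ extends to the density of a regular measure $\mu$ with $F(a)=p$, $F(b)=q$ and $\poinc(\mu)=1/z$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(i) Necessity follows from Theorem~\ref{thm:main}, from \eqref{eq:liouville} and from Theorem~A. Conversely, assume \eqref{eq:asympt} and \eqref{eq:main}, and let $I=(a,b)=(0,\ell)$. Theorem~A provides a symmetric potential $Q$ with Dirichlet spectrum $(\lambda_k)_{k\ge1}$.

For $z<\lambda_1$, the equation $-v''+Qv=zv$ has a unique solution with prescribed positive values at $a$ and $b$. This solution is positive. Otherwise, as its zeros are simple, it would vanish at two points $x_1<x_2$. The function $v\mathbf 1_{(x_1,x_2)}\in H^1_0(I)$ would then have Rayleigh quotient $z<\lambda_1$, which is impossible.

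Put $\theta=\kappa p/q$, so that
\begin{equation}\label{eq:theta}
\frac\kappa\theta=\frac qp,\qquad\kappa\theta=\frac{1-p}{1-q}.
\end{equation}
Taking $z=0$, we get a positive solution $y\in H^2(I)$ of $y''=Qy$ with $y(b)=\theta y(a)$. Normalize it so that $\rho=y^{-2}$ has integral $m=q-p$. By \eqref{eq:liouville}, the non-zero Neumann eigenvalues of $\rho$ on $I$ are the $\lambda_k$, $k\ge1$.

Each Dirichlet eigenfunction $v_k$ of $Q$ is even or odd about $\ell/2$, so $|v_k'(a)|=|v_k'(b)|$. By \eqref{eq:liouville}, $|u_k(b)|=\theta|u_k(a)|$. Then \eqref{eq:ends} gives $u_k(a)^2=r_k/\theta$ and $u_k(b)^2=\theta r_k$. Writing $\Lambda=\Lambda(\lambda_0,\lambda_1,\dots)$, we deduce that
\[
G_{\lambda_0}(a,a)=\frac{\Lambda-\omega_0}\theta,\qquad
G_{\lambda_0}(b,b)=\theta(\Lambda-\omega_0),\qquad
1-G_{\lambda_0}(a,b)=\omega_0 .
\]
Let $(h,u)$ be the solution of $(S_{\lambda_0})$ with $h(a)=\theta$ and $h(b)=1$. Since $\lambda_0<\lambda_1$, the function $v=yh$ is positive, and so is $h$. By \eqref{eq:green}, \eqref{eq:main} and \eqref{eq:theta},
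\[
m\,u(a)=\Lambda-\theta<\kappa-\theta=\frac{m\theta}p,\qquad
m\,u(b)=1-\theta\Lambda>1-\theta\kappa=-\frac m{1-q}.
\]
Lemma~\ref{lem:tails} with $z=\lambda_0$ provides the required measure.

(ii) Necessity follows from Theorem~\ref{thm:main}, because appending terms can only increase $\Lambda$. Conversely, assume that $\Lambda(\lambda_0,\dots,\lambda_n)<\kappa$. Take $N\ge2\lambda_n$ and put $\lambda_k=Nk^2$ for $k>n$. The resulting sequence satisfies \eqref{eq:asympt} with $\ell=\pi/\sqrt N$.

For $k\le n$, the weight $\omega_k$ is multiplied by $\prod_{j>n}\big(1-\lambda_k/(Nj^2)\big)^{-1}$, which tends to $1$ as $N\to\infty$. For $k>n$, we use the identity $\prod_{j\ge1,\,j\ne k}j^2/|j^2-k^2|=2$, a consequence of the product formula for the sine. It gives
\[
\omega_k=2\prod_{j=0}^n\frac{\lambda_j}{Nk^2-\lambda_j}\ \prod_{j=1}^n\frac{k^2-j^2}{j^2}\le\frac2{k^2}\Big(\frac{2\lambda_n}N\Big)^{n+1}.
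\]
Hence $\Lambda(\lambda_0,\lambda_1,\dots)\to\Lambda(\lambda_0,\dots,\lambda_n)$ as $N\to\infty$, and (i) applies for large $N$.
\end{proof}

For densities rougher than in (i), part (ii) still describes all the finite sections of the spectrum. We do not determine what replaces \eqref{eq:asympt} in that case.

\section{Optimal constants}\label{sec:constants}

In this section $\mu$ and $I$ are as in Theorem~\ref{thm:main}. Every optimality statement holds for each fixed pair $0<p<q<1$, and among regular measures.

\subsection{Growth of the eigenvalues}

\begin{cor}\label{cor:growth}
For every $k\ge1$,
\[
\frac{\lambda_k}{\lambda_0}>\coth^2\Big(\frac{\arcosh\kappa}{2k}\Big),
\]
and every larger value of $\lambda_k/\lambda_0$ occurs. In particular,
\begin{equation}\label{eq:contraction}
\poinc(\mu_{|I})<\frac{\kappa-1}{\kappa+1}\,\poinc(\mu),
\end{equation}
with an optimal factor. For equal tails, this reads $\poinc(\mu_{|I})<\mu(I)\,\poinc(\mu)$.
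\end{cor}

\begin{proof}
Write $\lambda_k/\lambda_0=\coth^2t$ with $t>0$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
\[
P(z)=T_k\Big(\frac{\lambda_k+\lambda_0-2z}{\lambda_k-\lambda_0}\Big).
\]
Then $|P|\le1$ on $[\lambda_0,\lambda_k]$, and $P(0)=T_k(\cosh2t)=\cosh(2kt)$. By \eqref{eq:lagrange} and Theorem~\ref{thm:main},
\[
\cosh(2kt)\le\Lambda(\lambda_0,\dots,\lambda_k)<\kappa ,
\]
which is the stated bound. Conversely, given $\lambda_0$ and $\lambda_k$ with $\cosh(2kt)<\kappa$, choose for $\lambda_1,\dots,\lambda_{k-1}$ the critical points of $P$. Then $P(\lambda_j)=(-1)^j$ for $0\le j\le k$, so $\Lambda(\lambda_0,\dots,\lambda_k)=\cosh(2kt)$, and Theorem~\ref{thm:converse}(ii) applies. Finally, $\tanh^2(\frac12\arcosh\kappa)=(\kappa-1)/(\kappa+1)$.
\end{proof}

Inequality \eqref{eq:contraction} is the sharp form of \cite[Lemma~4]{RBI}. The smaller factor $\mu(I)^2$ of \cite[Lemma~6]{RBI} requires a unimodal density, and a truncation that preserves the probability of each side of the mode. Corollary~\ref{cor:growth} shows that it fails in general, even for equal tails.

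There is also a sharp bound on the trace. Its proof, given in the Appendix, uses Lemma~\ref{lem:dual} directly.

\begin{prop}\label{prop:trace}
We have $\sum_{k\ge1}\lambda_0/\lambda_k<\frac12\log\kappa$, and the constant is optimal.
\end{prop}

\subsection{Separation of the eigenvalues}

The next result quantifies the simplicity of the eigenvalues and the uniqueness of the extremal function. Put
\[
\delta=\frac{2\lambda_0}{\kappa-1}.
\]
For equal tails, $\delta=\lambda_0(1-m)/m$.

\begin{cor}\label{cor:gap}
\begin{itemize}
\item[(i)] For every $k\ge1$,
\[
1-\frac{\lambda_k}{\lambda_{k+1}}>\frac2{\kappa-1}\prod_{j=0}^{k-1}\frac{\lambda_j}{\lambda_k-\lambda_j}.
\]
For $k=1$ this reads $(\lambda_1-\lambda_0)(1-\lambda_1/\lambda_2)>\delta$, and it characterizes the triples $0<\lambda_0<\lambda_1<\lambda_2$ that are realized.
\item[(ii)] We have $\lambda_2-\lambda_1>\delta$, and every $f\in\Sob$ satisfies
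\[
\int(f')^2d\nu-\frac{\var_\nu(f)}{\poinc(\nu)}\ \ge\ \delta\,\min_{c\in\R}\var_\nu(f-cu_1).
\]
In both inequalities the constant $\delta$ is optimal.
\item[(iii)] For each $k\ge2$, the infimum of $(\lambda_{k+1}-\lambda_k)/\lambda_0$ over all $\mu$ is $0$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Consider the weights $\omega_j$ and the sum $\Lambda$ of the finite sequence $\lambda_0,\dots,\lambda_{k+1}$. By \eqref{eq:lagrange} with $P=1$, the weights of odd index add up to $(\Lambda-1)/2$, and those of even index to $(\Lambda+1)/2$. Since $\omega_0>1$, we get $\omega_k\le(\Lambda-1)/2<(\kappa-1)/2$ for either parity of $k$. This is the stated inequality. For $k=1$ we have exactly $\Lambda=1+2\omega_1$, and Theorem~\ref{thm:converse}(ii) gives the characterization.

(ii) By (i), $\lambda_2-\lambda_1>\delta\lambda_2/(\lambda_1-\lambda_0)>\delta$. If $\delta'>\delta$, the triple $(\lambda_0,N,N+\delta')$ satisfies the condition in (i) for large $N$, so $\delta$ is optimal. The left-hand side of the second inequality is $\sum_{k\ge2}(\lambda_k-\lambda_1)\langle f,u_k\rangle^2$, and the minimum is $\sum_{k\ge2}\langle f,u_k\rangle^2$. The inequality follows, and $f=u_2$ shows its optimality.

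(iii) Take any realized sequence $\lambda_0,\dots,\lambda_{k-1}$, fix $\varepsilon>0$, and append $\lambda_k=N$ and $\lambda_{k+1}=N+\varepsilon$. As $N\to\infty$, the two new weights are $O(N^{1-k})$, and the others tend to their former values. So $\Lambda<\kappa$ for large $N$, and Theorem~\ref{thm:converse}(ii) applies.
\end{proof}

\begin{rem}
Strict monotonicity can be quantified as well, though we claim no optimality here. Choose $u_1$ increasing. As a function of $s=F(x)$, the quantity $\rho u_1'$ has derivative $-\lambda_1u_1$. So it is concave, and it vanishes at $p$ and $q$. Its maximum is at least $(u_1(b)-u_1(a))/\int_I\rho^{-1}$. With \eqref{eq:resistance}, this gives, for almost every $x\in I$,
\[
\rho(x)u_1'(x)\ge\lambda_0\,\frac{p(1-q)}{m(1-m)}\,\min\big(F(x)-p,\ q-F(x)\big)\,\big(u_1(b)-u_1(a)\big).
\]
\end{rem}

\section{Applications}\label{sec:appli}

\subsection{Screening with truncated inputs}

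Suppose that $X_i$ follows a distribution $\mu$ truncated between its quantiles of orders $p$ and $q$. Combining \eqref{eq:sobol} and \eqref{eq:contraction}, we get
\[
S_i^T\le\frac{\kappa-1}{\kappa+1}\,\poinc(\mu)\,\frac{\mathbb E[(\partial_if)^2]}{\var f}.
\]
This covers skewed and multimodal distributions, and it needs no new eigenvalue computation when the truncation changes. No smaller constant depending only on $\poinc(\mu)$, $p$ and $q$ is valid, since \eqref{eq:sobol} is an equality for $f=u_1(X_i)$.

\subsection{Locating the first root}

The semi-analytical method of \cite{RBI} obtains $\lambda_1$ as the first zero of a determinant. A search on a grid may fail by stepping over both $\lambda_1$ and $\lambda_2$. Corollary~\ref{cor:gap} gives a step for which this cannot happen, with no need to count the oscillations of the solutions.

\begin{prop}\label{prop:root}
Let $z_j=\lambda_0+j\delta$ for $j\geq 0$, and let $J$ be the first index such that $D(z_J)\le0$. Then $J\geq1$, and $\lambda_1$ is the only zero of $D$ in $(z_{J-1},z_J]$.
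\end{prop}

\begin{proof}
By \eqref{eq:product}, $D>0$ on $[0,\lambda_1)$ and $D\le0$ on $[\lambda_1,\lambda_2]$. We have $z_0<\lambda_1$. The first grid point $z_j\ge\lambda_1$ satisfies $z_j<\lambda_1+\delta<\lambda_2$, so it is $z_J$.
\end{proof}

\subsection*{Truncated normal distribution}

Let $\mu=\mathcal N(0,1)$, so that $\lambda_0=1$. The function $\phi=h_z/\rho$ solves $\phi''-x\phi'+(z-1)\phi=0$, with $\phi(a)=0$ and $\phi'(a)=1$. Let $\phi_0$ and $\phi_1$ be the solutions with Cauchy data $(1,0)$ and $(0,1)$ at the origin. Their Wronskian is $e^{x^2/2}$. The determinant of Kummer functions in \cite[Proposition~8]{RBI} is therefore
\[
d(z)=\phi_0(a)\phi_1(b)-\phi_1(a)\phi_0(b)=\frac{m\,e^{a^2/2}}{\rho(b)}\,D(z).
\]
So one may scan the sign of $d$ from $z=1$ with step $2/(\kappa-1)$ and then bisect. By Proposition~\ref{prop:root}, this converges to the spectral gap for every bounded interval.

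Another bracket is considered in \cite[Section~4.3]{RBI}. It is observed there empirically that $\lambda_1$ is the only zero of $d$ below $\sigma_I^{-2}$, where $\sigma_I^2$ is the variance of $\mu_{|I}$. This fails far in the tails. Take $I=(t,t+8/t)$ and $X\sim\mu_{|I}$. The variable $t(X-t)$ has a density proportional to $e^{-x-x^2/(2t^2)}$ on $(0,8)$, and the product $\lambda_2\sigma_I^2$ is invariant under affine maps. As $t\to\infty$, the ratio of this density to that of the exponential distribution truncated to $(0,8)$ tends uniformly to $1$. The variances converge, and so do the eigenvalues by the min-max principle. Hence
\[
\lambda_2\,\sigma_I^2\longrightarrow\Big(\frac14+\frac{\pi^2}{16}\Big)\Big(1-\frac{16}{\sinh^24}\Big)<1 .
\]
For large $t$, the interval $(0,\sigma_I^{-2})$ thus contains at least two zeros of $d$.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
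We follow the arguments of \cite{BG,RBI}. If $f$ is locally absolutely continuous on $I$, then for $x<y$,
\[
|f(y)-f(x)|^2\le\int_I(f')^2\rho\ \int_x^y\frac1\rho ,
\]
and the same bound holds for $(\int_x^y|f'|)^2$. Hence every function of finite energy belongs to $\Sob$, and $\Sob$ is a Hilbert space. By Ascoli's theorem it embeds compactly in $C[a,b]$, hence in $L^2(\nu)$. It contains the polynomials, so it is dense in $L^2(\nu)$. The spectral theorem for compact self-adjoint operators then gives a basis of solutions of \eqref{eq:weak}, orthonormal in $L^2(\nu)$ and orthogonal in $\Sob$, with non-negative eigenvalues tending to infinity. The eigenvalue $0$ corresponds to the constants. Expanding in this basis gives $\poinc(\nu)=1/\lambda_1$.

Let $u$ solve \eqref{eq:weak} with $\lambda>0$, and put $h(x)=\int_a^xu\rho$. The choice $g=1$ gives $h(b)=0$. Integrating by parts, we find $\int_I(\rho u'+\lambda h)g'=0$ for all Lipschitz $g$. So $(h,u)$ solves $(S_\lambda)$. Conversely, let $(h,u)\neq0$ solve $(S_z)$ with $h(a)=h(b)=0$. Then $u$ is non-zero and centered, and it solves \eqref{eq:weak} with $\lambda=z$. So $z$ is a non-zero eigenvalue. Such a solution is determined by $u(a)$, which proves simplicity.

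Finally, let $g(x)=\int_a^x|u_1'|$. It has the same energy as $u_1$, and $|g(y)-g(x)|\ge|u_1(y)-u_1(x)|$. Since $u_1$ is extremal, $\var_\nu(g)\le\var_\nu(u_1)$. This forces equality of the increments for almost all, hence all, $x$ and $y$. So $u_1$ is monotonic. Being also centered and non-zero, it satisfies $\int_a^xu_1\rho\ne0$ for $a<x<b$. Thus $u_1'=-\lambda_1\rho^{-1}\int_a^xu_1\rho$ has a constant strict sign almost everywhere.
\end{proof}

The last two proofs build densities in the quantile variable. Let $M$ be a smooth positive function on a closed subinterval of $[0,1]$, and let $x(s)$ be a primitive of $\sqrt M$. Define
\begin{equation}\label{eq:quantile}\tag{A.1}
\rho(x(s))=M(s)^{-1/2}.
\end{equation}
Then $\rho\,dx=ds$. The solutions of $(S_z)$ are exactly the pairs $h(x(s))=H(s)$, $u(x(s))=H'(s)$ with $H''=-zMH$.

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Since $h(a)-pu(a)>0$, there is a smooth positive function $\psi$ on $[0,p]$ such that
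\[
\int_0^ps^2\psi(s)\,ds=h(a)-pu(a),\qquad p\,\psi(p)=\frac{z\,h(a)}{\rho(a)^2}.
\]
Define $H$ on $[0,p]$ by $H''(s)=-s\psi(s)$, $H(p)=h(a)$ and $H'(p)=u(a)$. Then
\[
H(0)=H(p)-pH'(p)+\int_0^psH''(s)\,ds=0 .
\]
So $H(s)/s$ is smooth on $[0,p]$, and by concavity it is at least $h(a)/p>0$. Hence $M(s)=s\psi(s)/(zH(s))$ is smooth and positive on $[0,p]$. It satisfies $H''=-zMH$ and $M(p)=\rho(a)^{-2}$.

Apply \eqref{eq:quantile} with $x(p)=a$. This extends $\rho$ continuously to a compact interval $[a',a]$ of mass $p$, on which it is smooth and positive. It also extends the solution $(h,u)$, with $h(a')=0$ and $h>0$ on $(a',a]$. The reflection $x\mapsto-x$ changes $u$ into $-u$. So the same construction applies at $b$, and gives an interval $[b,b']$ of mass $1-q$.

We obtain a regular probability measure $\mu$ on $(a',b')$, and a solution of $(S_z)$ with $h(a')=h(b')=0$ and $h>0$ in between. By Lemma~\ref{lem:spectral} on $(a',b')$, $u$ is an eigenfunction of $\mu$ with eigenvalue $z$. It is strictly decreasing, because $u'=-zh/\rho$. The first non-constant eigenfunction is strictly monotonic too, so their covariance is non-zero. Hence they have the same eigenvalue, and $\poinc(\mu)=1/z$.
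\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Put $W(s)=\sqrt{(s-p)(q-s)/m}$ on $[p,q]$. Expanding $(S_z)$ to first order in $z$ gives $u_z(x)=1-z\int_a^x(F-p)/\rho+O(z^2)$. Since $D(z)=\langle u_z,1\rangle$, Fubini's theorem and \eqref{eq:product} yield
\[
\sum_{k\ge1}\frac1{\lambda_k}=-D'(0)=\int_I\frac{W(F)^2}\rho .
\]
The function $W$ is concave. Its tangents through $(0,0)$ and $(1,0)$ touch its graph at the points $s_1<s_2$ given by
\[
\frac{s_1-p}{q-s_1}=\frac pq,\qquad\frac{s_2-p}{q-s_2}=\frac{1-p}{1-q}.
\]
Let $H$ be equal to $W$ on $[s_1,s_2]$, and to these tangents on $[0,s_1]$ and $[s_2,1]$. Then $H$ is $C^1$, it is positive on $(0,1)$, and $H\ge W$ on $[p,q]$. Moreover,
\[
\int_0^1H'^2=-\int_{s_1}^{s_2}WW''=\int_{s_1}^{s_2}\frac{m\,ds}{4(s-p)(q-s)}=\frac12\log\kappa .
\]
Lemma~\ref{lem:dual} gives the inequality. It is strict because $H\circ F>0$ outside $I$.

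For optimality, let $M_0=-H''/H$. This function is bounded, non-negative, and zero outside $[s_1,s_2]$. If $K\in C^1[0,1]$ vanishes at $0$ and $1$, an integration by parts gives
\[
\int_0^1M_0K^2=\int_0^1\Big(2KK'\frac{H'}H-K^2\frac{H'^2}{H^2}\Big)\le\int_0^1K'^2 .
\]
Let $M_n=\chi_nM_0+1/n$, where the smooth functions $\chi_n\ge0$ have compact support in $(s_1,s_2)$ and increase to $1$ there. Let $\mu_n$ be the regular measure defined from $M_n$ by \eqref{eq:quantile}, and let $z_n=1/\poinc(\mu_n)$. By Lemma~\ref{lem:spectral}, there is $K\ne0$ with $K''=-z_nM_nK$ and $K(0)=K(1)=0$. Then
\[
\int_0^1K'^2=z_n\int_0^1M_nK^2\le z_n\Big(1+\frac1n\Big)\int_0^1K'^2 ,
\]
so $\liminf z_n\ge1$. For the truncation of $\mu_n$, the sum $\sum_{k\geq1}1/\lambda_k$ equals $\int_p^qW^2M_n$. It tends to $-\int_{s_1}^{s_2}WW''=\frac12\log\kappa$, which completes the proof.
\end{proof}

\end{document}
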